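# On the Recovery of Manifolds from Unweighted Nearest-Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unweighted directed $k$-nearest-neighbor graph of $n$ points drawn from an unknown density $p$ on an unknown closed $d$-dimensional manifold. Shortest paths and the usual graph Laplacian see only a conformal metric in which every sample is uniform, so they cannot separate density from geometry. Existing recovery guarantees concern flat domains and require $k\gg n^{2/(d+2)}$. We prove that, for every $d\ge2$, both the geodesic distances and the density can be recovered in polynomial time, up to global factors, as soon as $k\to\infty$, however slowly. For $k$ up to a small power of $n$, the error is $O(k^{-c})$ at all but a fraction $k^{-c}$ of the vertices, independently of $n$. Conversely, no estimator is consistent at almost all vertices when $k$ is bounded.

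## 1 Introduction

Nearest-neighbor graphs are the first step of many methods for clustering, visualization and semi-supervised learning. They are usually justified by the manifold hypothesis: the data lie on a low-dimensional manifold, and the graph should capture its geometry. In ordinal data analysis the distances are not even observed, and the unweighted graph is all one has. Von Luxburg and Alamgir [13] asked whether this graph determines the sampling density, and with it the geometry of the sample.

On an unknown manifold $(M,g_M)$ there is a reason to expect a negative answer. Neighborhoods shrink where the density $p$ is high. As a result, shortest paths converge to geodesics of the conformal metric $p^{2/d}g_M$ [2], and the limit of the symmetric graph Laplacian [4] is the Laplace–Beltrami operator of that metric. In this metric the sample is uniform, which is also the modeling premise of UMAP [14]. If $M$ is known to be flat and $d\ge3$, Liouville's theorem leaves only finitely many parameters of $p$ undetermined. If $M$ is unknown, the conformal metric puts no constraint on $p$.

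The missing information lies in the orientation of the edges, which point slightly more often towards high density. This effect is of order $(k/n)^{1/d}$, while the noise in one neighborhood is of order $k^{-1/2}$. Existing guarantees need the former to dominate, that is, $k\gg n^{2/(d+2)}$. The graphs used in practice are far sparser.

**Contribution and outline.** We show that $k\to\infty$ is the exact condition for recovering an unknown manifold of dimension $d\ge2$ at almost all vertices of a sparse graph. After some preliminaries in Sec. 2, we state this result in Sec. 3. In Sec. 4 we describe the estimator, which averages edge orientations through a sequence of nested simplices. Its main feature is that errors in the estimated directions create a negligible bias, even though they are far larger than the signal. Proofs are in the appendices.

**Related work.** The estimator of [13] integrates local gradient estimates along shortest paths, and was applied to ordinal embedding in [17]. The closest result to ours is by Hashimoto, Sun and Jaakkola [7]. They recover density and distances on a domain of $\mathbb R^d$ when $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$, under an equicontinuity assumption on the stationary law of the random walk. They also report good experimental results at logarithmic and constant degree. Sato [15] implements their method with landmarks in a graph neural network.

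Other results use more information. Arias-Castro [3] observes all distance comparisons among $k\gg\sqrt{n\log n}$ neighbors. Le Gouic [12] recovers non-Euclidean spaces from all comparisons, and points out how little is known for unweighted neighbor graphs. Manifolds can also be reconstructed from random geometric graphs [9], where the connection rule supplies a common unit of length.

We borrow several ideas. The drift towards high density is the signal used in [7, 13]. Common-neighbor counts serve as local distances in [6]. Local frames are synchronized for neighbor graphs in [5], and over multiple scales on a known grid in [1]. Our analysis of path lengths follows the first-passage arguments of Talagrand [16] and Howard and Newman [8].

## 2 Preliminaries

Exponents written $c>0$ or $O(1)$ depend only on $d$. Multiplicative constants $C$, and those implicit in $O(\cdot)$, may also depend on $(M,p)$ and on the order $q$ of a moment $\|\cdot\|_q$. In the proof of the upper bound, $k$ exceeds such a constant. The volume of the unit ball of $\mathbb R^d$ is $\omega$.

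### 2.1 Random graph model

Let $M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$, with geodesic distance $d_M$. Let $p$ be a positive $C^2$ density on $M$, and $u=\log p$. Draw $X_1,\dots,X_n$ independently from $p$.

We observe only the unordered sets $\mathcal N(i)$ of the $k$ nearest neighbors of each $X_i$, for the Euclidean distance of $\mathbb R^D$. The dimension $d$ is known, while $M$, $p$ and $D$ are not. The typical radius of a neighborhood at $x$ is
$$r(x)=\big(k/(n\omega p(x))\big)^{1/d}.$$
We identify vertices with their positions, and record the orientation of a pair by
$$S(a,b)=1\{b\in\mathcal N(a)\}-1\{a\in\mathcal N(b)\}.$$

### 2.2 Local distances and coordinates

For $0\le s\le2$, let $\alpha(s)$ be the fraction of the unit ball covered by its translate at distance $s$. Put
$$\ell(a,b)=\alpha^{-1}\big(|\mathcal N(a)\cap\mathcal N(b)|/k\big).$$
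A *link* is a pair of mutual neighbors with $1/4\le\ell(a,b)\le3/4$, and its cost is $\ell(a,b)$. A *path* always consists of links. Let $T(a,b)\in[0,\infty]$ be the least cost of a path from $a$ to $b$.

For an affinely independent tuple $f=(a_0,\dots,a_d)$ in $\mathbb R^d$, let $x_f$ be its centroid. Let $Q_f$ be the orthogonal matrix obtained by Gram–Schmidt from $a_1-a_0,\dots,a_d-a_0$. By trilateration, the coordinates $Q_f^\top(b-x_f)$ are an explicit smooth function of the distances $|a_i-a_l|$ and $|a_i-b|$. For vertices of the graph, $\hat\xi_f(b)$ denotes this function evaluated at the corresponding values of $T$.

## 3 Recovery of the metric and the density

The graph is unchanged by a dilation of $M$, so distances can be recovered only up to a global factor.

**Theorem 1.** *There are $c=c(d)>0$ and a polynomial-time estimator $(\hat d_{ij},\hat u_i)$ with the following property. If $k\le n^c$, then with probability at least $1-Ck^{-c}$ there are $s>0$ and a set $I$ of at least $(1-k^{-c})n$ vertices such that, for all $i,j\in I$,*
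$$|s\,\hat d_{ij}-d_M(X_i,X_j)|\le Ck^{-c},\qquad \Big|\hat u_i-\hat u_j-\log\frac{p(X_i)}{p(X_j)}\Big|\le Ck^{-c}.$$

The degree needed for a given accuracy therefore does not grow with the sample size. It cannot stay bounded as the accuracy improves.

**Theorem 2.** *Fix $k$ and $(M,p)$. There is $\varepsilon>0$ such that, for every estimator, the following event has probability at most $1/2+o(1)$: for some $s>0$ and some set $I$ of at least $(1-\varepsilon)n$ vertices, $|s\,\hat d_{ij}-d_M(X_i,X_j)|\le\varepsilon$ for all $i,j\in I$.*

Hence, in the range $k\le n^c$, consistent recovery at all but $o(n)$ vertices is possible **if and only if** $k\to\infty$. In particular, the graph contains strictly more information than the conformal metric.

**Corollary 1.** *Let $p$ be smooth and non-constant. Let $M'$ be an isometric embedding of $(M,p^{2/d}g_M)$, sampled uniformly. If $k\to\infty$ and $k\le n^c$, the total variation distance between the graph laws of the two models tends to $1$.*

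## 4 The estimator

### 4.1 Nested simplices

Fix two regular simplices $z=(z_i)$ and $z'=(z'_i)$ inscribed in the unit sphere, with $Q_z=I$ and no $z'_l$ parallel to any $z_i$. This is possible because $d\ge2$. There is $c_0>0$ such that, for all $\Lambda\ge2$, the segments $[z_i,z_l]$ and $[z_i,\pm z'_l/\Lambda]$ stay at distance at least $4c_0/\Lambda$ from the origin.

We choose $\Lambda$ large, then $\gamma>0$ small, then $t_0$ large, all depending only on $d$. Put $t_j=\Lambda^jt_0$ and $R=k^{-c_1}$, for a small $c_1=c_1(d)>0$. Let $m$ be the largest index with $t_m\le R(n/k)^{1/d}$, so that $t_mr(x)\asymp R$.

A tuple $f$ of $d+1$ vertices is *valid at level $j$* if $T(a_i,a_l)/t_j$ is within $10\gamma$ of $|z_i-z_l|$ for all $i,l$. The quantities below are zero for invalid tuples. Their sums involve only vertices $b$ with $\max_iT(a_i,b)\le3t_j$.

Let $\varphi$ be a smooth radial probability density supported in the unit ball. Let $\psi:\mathbb R^d\to\mathbb R^d$ be smooth, with $\psi(v)=v$ for $|v|\le2$ and $\psi(v)=0$ for $|v|\ge3$. At level $0$, set $N_0(f)=1$ and
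$$Y_0(f)=\frac{d\omega}{k^2}\sum_{b,b'}\varphi\Big(\frac{\hat\xi_f(b)+\hat\xi_f(b')}2\Big)\,\psi\big(\hat\xi_f(b')-\hat\xi_f(b)\big)\,S(b,b').$$
At level $j\ge1$, a tuple $f'=(b_0,\dots,b_d)$ receives the weight
$$\phi_j(f,f')=\frac12\sum_{s=\pm1}\prod_{i=0}^d\frac1{(\gamma t_{j-1})^d}\,\varphi\Big(\frac{\hat\xi_f(b_i)-s\,t_{j-1}z'_i}{\gamma t_{j-1}}\Big).$$
Let $\hat Q(f,f')$ be the Gram–Schmidt matrix of the tuple $(\hat\xi_f(b_i))_i$, and define
$$Y_j(f)=\sum_{f'}\phi_j(f,f')\,\hat Q(f,f')\,Y_{j-1}(f'),\qquad N_j(f)=\sum_{f'}\phi_j(f,f')\,N_{j-1}(f').$$
This takes $O(n^{2d+2}\log n)$ arithmetic operations.

### 4.2 Local guarantees

Path costs measure distances in the local unit $r(x)$.

**Proposition 1.** *For fixed $i\neq j$, with probability at least $1-Ce^{-k^c}$,*
$$\min\{T(i,j),10t_m\}=\min\{d_M(X_i,X_j)/r(X_i),10t_m\}+O(Rt_m).$$

The recursion measures how this unit varies.

**Proposition 2.** *Condition on the positions of a tuple $f$ of $d+1$ vertices. Suppose their ambient distances, divided by $t_mr(a_0)$, are within $5\gamma$ of those of $z$. Let $Q:\mathbb R^d\to T_{a_0}M$ be obtained by Gram–Schmidt from the vectors $\exp_{a_0}^{-1}(a_i)$. For every $q\geq 1$, with probability at least $1-CR^q$,*
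$$\big|Y_m(f)/N_m(f)-r(a_0)\,Q^\top\nabla u(a_0)\big|\le r(a_0)\sqrt R .$$

The difficulty is that the signal has size $r$, while the coordinates have errors of size $k^{-c}$ that are correlated with $S$. The nesting controls this correlation. With high probability, the weights of level $j$ depend only on an annulus whose hole contains everything used at levels $j-2$ and below. The two signs in $\phi_j$ then cancel any inner bias by symmetry, unless that level also makes an error. A bias must therefore pay a small factor at every level it crosses.

### 4.3 Global reconstruction

Take the first $\lceil R^{-d-1}\rceil$ vertices as landmarks. For each landmark $a$, choose a tuple $f$ of landmarks with $T(a,a_i)\le2t_m$ and with $T(a_i,a_l)/t_m$ within $4\gamma$ of $|z_i-z_l|$. Join two landmarks $a,b$ when $t_m/4\le T(a,b)\le t_m$, and set
$$\Delta(a,b)=\big\langle Y_m(f)/N_m(f),\ \hat\xi_f(b)-\hat\xi_f(a)\big\rangle.$$
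Define $\hat u$ by summing $\Delta$ along a breadth-first tree. Give the edge from $a$ to $b$ the length $T(a,b)e^{-\hat u_a/d}$, and let $\hat d$ be the shortest-path distance. Every other vertex inherits the estimates of its nearest landmark for $T$. If a step is undefined, the output is arbitrary.

## 5 Conclusion and outlooks

An unweighted neighbor graph of any slowly diverging degree separates the geometry of a manifold from its sampling density. Our estimator is a theoretical one: its running time is a large polynomial, and the exponent $c$ is small. We use edge orientations, and we do not treat curves, boundaries or $k>n^c$. Theorem 2 rests on isolated components, so it does not exclude recovery on the largest component at bounded degree. The optimal rate on an unknown manifold is a natural next question.

## A Path distances

The standard tools (D1)–(D6) are stated in App. D. Put $\theta=k^{-1/(8d)}$ and $\sigma=k^{-1/2}\log k$. We take $c_1$ small enough that $\theta\le R$ and $\sigma\le R^2$.

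### A.1 Local model

Fix $x_0\in M$ and write $r=r(x_0)$. By taking the exponent in $k\le n^c$ small, we may assume that $r$ is below any required negative power of $k$.

Identify $y\in\mathbb R^d$, $|y|\le Ct_m$, with $\exp_{x_0}(ry)$. We write $|\cdot|$ and $B(x,t)$ for the Euclidean norm and balls of this chart, and $\|y-y'\|$ for the ambient distance divided by $r$. The *radius* $\rho(a)$ of a vertex is the $\|\cdot\|$-distance to its $k$th neighbor.

Let $\eta$ be the Poisson process with intensity $np$ in the chart, and let $\lambda$ be its Lebesgue intensity. All estimates allow up to $2d+2$ deterministic points to be added to $\eta$.

Let $A_x$ be the positive definite matrix such that $|A_xv|$ is the Riemannian length of $v$ at $x$, divided by $r(x)$. Taylor expansion gives, for $y,y'\in B(x,t)$,
$$\begin{gathered}\lambda(x)=\tfrac k\omega\det A_x,\qquad A_x=I+O(R),\qquad A_y=A_x+O(rt),\\ \|y-y'\|=\tfrac{r(x)}r\,|A_x(y-y')|\,(1+O(rt)).\end{gathered}\tag{1}$$
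Also, $\|a-\cdot\|$ decreases at rate $1-O(R)$ along segments towards $a$.

The arguments below apply equally to the Euclidean distance with an intensity whose logarithm is $O(r)$-Lipschitz. They apply at all scales to the *flat model*, which has intensity $k/\omega$ on $\mathbb R^d$, $A_x=I$ and $r=0$.

In the coordinates $A_x(\cdot-x)$, our model can be coupled with the flat model on a ball of radius $O(s)$, $s\ge1$. The points, and all comparisons between distances from a common point, then agree except with probability
$$Ck^3s^{3d+1}r.\tag{2}$$
Indeed, intensities and distances are distorted by $1+O(rs)$, so a comparison can change only if a point lies in a shell of relative width $O(rs)$.

### A.2 A first estimate

Tile the chart by closed cubic *cells* of diameter $1/100$. A cell is *good* if $|\eta(H)-\lambda(H)|\le k^{3/4}$ for every intersection $H$ of two $\|\cdot\|$-balls lying within distance $30$ of it. Bracket these sets by $k^{O(1)}$ fixed ones and apply Bernstein's inequality. This shows that a cell is bad with probability at most $e^{-\sqrt k/C}$. These events have a bounded range of dependence.

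Within distance $10$ of a good cell, the definition gives three facts:

- every ball of radius $\theta$ contains a vertex;
- $\rho(a)=(r(a)/r)(1+O(\theta))$;
- neighbors satisfy $\ell(a,b)=|A_a(a-b)|+O(\theta)$.

By subdividing a segment, any two vertices within distance $5$ of the cell are joined at cost $O(1)$. The cost is $(1+O(\theta))|A_a(a-b)|$ if $|a-b|\ge1$.

Moreover, **a neighborhood ball that meets a good cell has radius at most $2$**. Otherwise it would contain a ball of radius $3/2$ near that cell, and so more than $k+1$ points.

At scale $t\ge1$, put $h=t^{1/(10d+50)}$. A vertex is *anchored* if it starts a path that reaches $\|\cdot\|$-distance $10h$ from it, through vertices of radius at most $2h$. This depends only on the points within distance $20h$.

Let $L=L(d)$ be large. Cells are adjacent when they touch. Let $\mathcal G(x,t)$ be the event that, among the cells meeting $B(x,Lt)$:

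- each contains at most $kh$ points;
- each connected set of $s$ cells contains at most $k^{-1/4}\max(s,h)$ bad ones.

**Lemma 1.** *The event $\mathcal G(x,t)$ has probability at least $1-e^{-(kt)^c}$. On it, the following holds in every configuration that agrees with $\eta$ on $B(x,Lt+40)$.*

*(i) A path of cost at most $200t$ from $a\in B(x,50t)$ stays in $B(x,Lt/2)$, where all radii are at most $2h$. If it ends at $b$, its cost is at least $|A_x(a-b)|-C(\theta+rt)t$.*

*(ii) Every ball of radius $h$ in $B(x,50t)$ contains an anchored vertex. Anchored vertices $a,b\in B(x,50t)$ satisfy $T(a,b)\le2|a-b|+Ct^{1/10}$. If $|a-b|\ge2$, they also satisfy $T(a,b)\le|A_x(a-b)|+C(\theta+rt)t$.*

*Finally, an added point is anchored with probability at least $1-e^{-k^c}$.*

*Proof.* There are at most $Ct^dC^s$ connected sets of $s$ cells. Each contains more than $k^{-1/4}s$ bad cells with probability at most $2^se^{-k^{1/4}s/C}$. Sum over $s\ge\lfloor h\rfloor$, extending smaller sets to this size. A Poisson tail bound handles the counts.

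(i) Bad clusters have fewer than $h$ cells, which bounds the radii. Stop the path when it leaves $B(x,Lt/2)$, and draw its links as segments. There are at most $800t$ links, and those meeting a good cell have length at most $3$. So the path meets $O(t)$ good cells. By the definition of $\mathcal G$, it meets $O(t)$ cells in all, of which $O(k^{-1/4}t)$ are bad. For large $L$, it therefore never leaves the ball.

Now apply $A_x$ and project the path on the direction of $A_x(a-b)$. A link meeting a good cell contributes at most $1+C(\theta+rt)$ times its cost. The other links lie in bad cells, whose projections have total length $O(k^{-1/4}t)$.

(ii) Call a good cell *outer* if no bad cluster encloses it. The exterior boundary of a cluster that is not itself enclosed consists of outer cells, and clusters have diameter at most $h/100$. Hence every connected set of diameter at least $h/2$ meets an outer cell.

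To join two outer cells at distance $s$, follow the segment between them. Bypass each bad cluster, from the first visit to the last, along its exterior boundary (D6). The segment and the clusters it meets form a connected set, so these clusters have $O(k^{-1/4}\max(s,h))$ cells in total. The bypasses cost a constant times this number. Each straight stretch costs $1+O(\theta+rt)$ times its $A_x$-length, plus $O(1)$. In particular, the vertices of outer cells are anchored.

If $h<k^{1/4}$, there are no bad cells and both bounds follow. Otherwise, an anchored vertex reaches the vicinity of an outer cell by a simple path within distance $O(h)$. This path has at most $Ckh^{d+1}\le Ch^{d+5}=Ct^{1/10}$ vertices, and $t^{1/10}\le\theta t$. Both bounds follow again.

Finally, a given cell fails to be outer with probability at most $\sum_{s\ge1}s^dC^se^{-s\sqrt k/C}$. ∎

Proposition 1 follows by conditioning on $X_i,X_j$, taking $x_0=X_i$ and $t=t_m$, and applying (D3).

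### A.3 Concentration at large scales

An error $\theta$ at each of $\log n$ levels would be too large. We need it to decrease with the scale.

**Lemma 2.** *There is $\mu=\mu(k,d)=1+O(\theta)$ such that, with probability at least $1-Ce^{-t^c}$, all anchored $a,b\in B(x,10t)$ satisfy*
$$\big|T(a,b)-\mu|A_x(a-b)|\big|\le C(t^{-c}+rt)\,t.$$

*Proof.* We may assume that $t$ is large.

*Step 1: concentration.* For fixed $y,y'\in B(x,10t)$, let $\tau$ be the least value of $T$ between anchored vertices of $B(y,h)$ and $B(y',h)$. On $\mathcal G=\mathcal G(x,t)$, any anchored pair within $O(h)$ of $y,y'$ has $T=\tau+O(t^{1/10})$.

Split the process into independent blocks of side $h$, and take $\eta,\eta'\in\mathcal G$. At most $Ct$ blocks lie within $10h$ of an optimal path for $\eta$. Suppose $\eta'$ differs from $\eta$ in $s$ of them. Successively delete the part of the path between its first and last visits to the $5h$-neighborhood of each changed block. This leaves at most $s+1$ paths of $\eta'$, separated by gaps of size $O(h)$.

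Discard the pieces of diameter below $30h$. The others have anchored endpoints in $\eta'$, and Lemma 1(ii) reconnects them. Thus
$$\tau(\eta')\le\tau(\eta)+C(s+1)t^{1/10}.\tag{3}$$
By (D5), $\tau$ is within $t^{3/4}$ of its median with probability at least $1-Ce^{-t^c}$. By (3), the added points move the median by $O(t^{3/4})$ at most.

*Step 2: the flat model.* Let $\bar\tau(t)$ be a median of $\tau$ at scale $t$ when $|y-y'|=t$. By isotropy it does not depend on the pair. By Lemma 1(ii), the notions of anchoring at comparable scales coincide with high probability. Together with Step 1, this gives $|\bar\tau(s)-\bar\tau(s')|\le C(|s-s'|+t^{3/4})$ for $s,s'\asymp t$.

Take a union bound over a unit grid. With high probability, all anchored pairs of $B(0,5t)$ at a distance $s\in[t/4,4t]$ have $T=\bar\tau(s)+O(t^{3/4})$. Hence, for $s,s'\in[t/2,t]$,
$$\bar\tau(s+s')=\bar\tau(s)+\bar\tau(s')+O(t^{3/4}).$$
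For the upper bound, pass through an anchored vertex near the segment. For the lower bound, cut an optimal path at its first exit from a ball of radius $s-O(h)$ around its start, and at its last entry into a ball of radius $s'-O(h)$ around its end.

Splitting an integer $N$ repeatedly into halves gives $\bar\tau(Nt)=N\bar\tau(t)+O(Nt^{3/4})$. So $\bar\tau(t)/t=\mu+O(t^{-1/4})$ for a limit $\mu$. Lemma 1 gives $\mu=1+O(\theta)$.

*Step 3: the manifold.* Let $s=t^{c'}$ with $c'=c'(d)$ small. Since $t\le 1/r$, the probability (2) is below $1/10$. For pairs at distance comparable to $s$, Steps 1 and 2 then show that the median of $\tau$ at scale $s$ is $\mu|A_y(y-y')|+O(s^{3/4})$.

By Step 1 and a union bound, the same estimate holds for $T$ between all such anchored pairs in $B(x,Lt)$, with probability at least $1-Ce^{-t^c}$. Subdivide $[a,b]$ into pieces of length $s$ to get the upper bound. Cut an optimal path at its successive exits from balls of radius $s$ to get the lower bound. The total error is $O(s^{-1/4}+s/t+rt)\,t$. ∎

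## B Gradient estimation: proof of Proposition 2

We work in the chart centered at the first vertex of the given tuple. Put $\delta_j=(kt_j)^{-c}+rt_j$, with $c$ small. We choose $c_1$ smaller still, so that
$$\sum_{j\le m}\delta_j\le CR.$$
In an expectation involving specified tuples, their points are added to $\eta$.

### B.1 Localization

A *$j$-frame* is a tuple $f$ with $\|a_i-a_l\|/t_j$ within $5\gamma$ of $|z_i-z_l|$. We consider those with $|x_f|\le3t_m-t_j$, and all bounds are uniform over them.

A $j$-frame $f$ and a $(j-1)$-frame $f'$ are *admissible* if, for one sign $s$, every $\|a_i-b_l\|/t_j$ is within $\sqrt\gamma$ of $|z_i-sz'_l/\Lambda|$. For small $\gamma$, this implies $|x_f-x_{f'}|\le t_j/\Lambda^4$. A *chain* is a sequence of successively admissible frames. Put
$$\Gamma_j(f,f')=(kt_j^d)^{-(d+1)}\,1\{f,f'\text{ admissible}\}.$$

Let $\chi_j(b)$ indicate that $b$ is anchored at scale $t_j$, and let $\chi_j(f)=\prod_i\chi_j(a_i)$. Let $\vartheta_j\ge1-e^{-k^c}$ be the anchoring probability in the flat model. Then
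$$\mathbb E\chi_j(b)=\vartheta_j+O(\delta_j).\tag{4}$$
To see this, let $h$ be the parameter associated with $t_j$. By Lemma 1 at scale $h$, multiplying the anchoring thresholds by $1+O(R)$ has no effect on the event $\mathcal G(b,h)$. We may therefore use the coupling (2) with $s=h$, whose error is at most $Ck^3r^{0.7}$.

**Localized estimator.** Let $\nu_j=(\mu^d\omega/(k\vartheta_{j-1}))^{d+1}$. These constants cancel in $Y_m/N_m$. Define $V_j(f)$ as $\nu_1\cdots\nu_jY_j(f)$, computed from the points within $\|\cdot\|$-distance $2Lt_j$ of $a_0$. Set it to zero unless their number is between $k+1$ and $k(3Lt_j)^d$.

Let $T^*(a,b)$ be the least cost of a path whose vertices $y$ have radius at most $2h$ and satisfy $\|a-y\|+\|y-b\|\le(1+\gamma)\|a-b\|$. For admissible pairs define
$$K_j(f,f')=\chi_j(f)\,\chi_{j-1}(f')\,\nu_j\,\phi_j(f,f')\,\hat Q(f,f'),$$
using $T^*$ in place of $T$. Set $K_j=0$ for other pairs.

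**Ideal weights.** From now on, $Q_f$ is the Gram–Schmidt matrix of the vectors $A_{x_f}(a_i-a_0)$, and
$$\xi_f(b)=\mu Q_f^\top A_{x_f}(b-x_f).$$
Let $\pi_j(f,f')$ be the formula for $\phi_j$ with $\xi$ in place of $\hat\xi$, multiplied by $(\mu^d\det A_{x_f})^{d+1}$. It is a probability density in $f'$, supported on admissible frames. Put
$$w(b)=\frac{\chi_{j-1}(b)}{\vartheta_{j-1}\lambda(b)},\qquad P_j(f,f')=\pi_j(f,f')\prod_iw(b_i)\;Q_f^\top Q_{f'},\qquad E_j=K_j-\chi_jP_j.$$
Kernels act by summation over tuples of points: $(K_jV)(f)=\sum_{f'}K_j(f,f')V(f')$.

The choice of $z,z'$ and of the constants gives the following **separation property**. The kernels $K_j(f,\cdot)$, $P_j(f,\cdot)$, $E_j(f,\cdot)$ and the set of admissible tuples depend only on the points in the annulus
$$c_0t_{j-1}\le|y-x_f|\le3t_j.$$
The vector $V_j(f)$ depends only on $B(x_f,3Lt_j)$. Along a chain, this ball contains no vertex of a higher frame, and it lies in the hole of every annulus of level at least $j+2$.

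**Lemma 3.** *We have $|K_j|+|P_j|\le C\Gamma_j$. Moreover, $|E_j|\le\varepsilon_j\Gamma_j$, where $\varepsilon_j(f,f')$ depends only on the annulus and $\|\varepsilon_j\|_q\le C\delta_j$. For $j\ge1$, the remainder $F_j=V_j-K_jV_{j-1}$ satisfies $\|F_j\|_q\le Ck^{-j-1}$.*

*Proof.* The first bound follows from the definitions. On $\mathcal G(x_f,t_j)$, consider two anchored vertices at distance between $t_j/2$ and $3t_j$. Apply Lemma 1(i) to the two parts of an optimal path, and Lemma 1(ii) to the whole. The path stays in the ellipse defining $T^*$, so $T^*=T$.

By Lemmas 1 and 2, the relative error of this distance, truncated at $1$, has $L^q$ norm at most $C(\min(\theta,t_j^{-c})+rt_j)\le C\delta_j$. The weights are Lipschitz in the normalized distances. Together with (1), this bounds $E_j$.

Now suppose that $\mathcal G(x_f,t_j)$ and $\mathcal G(x_f,t_{j-1})$ hold, and that no count truncation occurs for $f$ or for a tuple admissible with it. This fails with probability at most $Ce^{-(kt_j)^c}$. Three facts then hold:

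- A nonzero weight in the estimator forces the tuples to be anchored and admissible.
- Anchoring at scale $t_{j-1}$ implies anchoring at scale $t_j$, so $K_j$ equals the normalized weight of the estimator.
- The computation of $Y_{j-1}(f')$ uses only paths of cost at most $10t_{j-1}$ from its first vertex. By Lemma 1(i), it is the same in both localized configurations.

Thus $F_j=0$ on this event. The count truncations always give $|F_j|\le e^{C(j+1)^2}$. Since $t_j$ grows geometrically, the moment bound follows. ∎

Let $U(f)$ be the formula for $Y_0(f)$ with $\xi$ in place of $\hat\xi$, and without the conditions on $T$. It depends only on $B(x_f,10)$. Put $F_0=V_0-\chi_0U$. Let $g$ be the gradient of $u$ at the origin of the chart, so that $|g|\le Cr$.

**Lemma 4.** *We have $\mathbb EU(f)=Q_f^\top g+O(rR)$, $\|U\|_q\le C\sigma$ and $\|F_0\|_q\le C\sigma R$.*

*Proof.* Except with probability $Ce^{-(\log k)^2/C}$, the radii in $B(x_f,5)$ lie in a deterministic interval of length $O(\sigma)$. If $S(b,b')\ne0$, then $\|b-b'\|$ lies between $\rho(b)$ and $\rho(b')$. Hence $k^{-2}\sum|S|$, taken over this ball, has $L^q$ norm at most $C\sigma$. With probability at least $1-e^{-k^c}$, no cell near $f$ is bad, and then $\hat\xi=\xi+O(R)$. This proves the moment bounds.

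Let $G(\kappa)=\mathbb P(\mathrm{Poisson}(\kappa)\le k-1)$, so that $-G'$ is the Gamma$(k)$ density. Let $\kappa_b$ be the $\lambda$-mass of the ball of radius $\|b-b'\|$ about $b$. Then $\mathbb ES(b,b')=G(\kappa_b)-G(\kappa_{b'})$ and
$$\kappa_b=np(b)\,\omega\,(r\|b-b'\|)^d\,(1+O(r^2)).$$
With $v=b'-b$ and $\kappa=k|A_{x_f}v|^d$, Taylor expansion gives
$$\mathbb ES(b,b')=-\kappa G'(\kappa)\big(\langle g,v\rangle+O(rR)\big)+O(k^{O(1)}r^2).$$
Apply (D1) and integrate over the midpoint and $v$. The angular average of $vv^\top$ is $|v|^2I/d$. The measure $-\kappa G'(\kappa)\,d\kappa$ has mass $k$ and concentrates at $\kappa/k=1+O(k^{-1/2})$. The coefficient of $Q_f^\top g$ is therefore
$$\frac{d\omega}{k^2}\cdot\frac{k^2}{\omega^2}\cdot\frac1d\cdot\frac\omega k\cdot k\,(1+O(R))=1+O(R).\qquad∎$$

### B.2 Bias

Define $Z_0=F_0$, $Z_j=E_jZ_{j-1}+F_j$ and $H_j=P_{j+1}Z_j$. By induction,
$$V_j=Z_j+K_j\cdots K_1(\chi_0U)+\sum_{i<j}K_j\cdots K_{i+2}(\chi_{i+1}H_i).\tag{5}$$

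**Lemma 5.** *We have $\|Z_j\|_q+\|H_j\|_q\le\sigma(CR)^{j+1}$ and $|\mathbb EH_j|\le C2^{-j}rR\log k$.*

*Proof.* The count $\mathsf n_l(f)=\sum_{f'}\Gamma_l(f,f')$ has bounded moments and depends only on the annulus of $f$. Jensen's inequality at each level gives
$$|E_j\cdots E_{i+1}F_i|^q\le\sum_{\text{chains}}|F_i|^q\prod_{l=i+1}^j\mathsf n_l^{q-1}\varepsilon_l^q\,\Gamma_l.$$
Apply (D1). For a fixed chain, the factors at even levels are independent, and so are those at odd levels. Cauchy–Schwarz therefore bounds the $L^q$ norm by $(CR)^{j-i}\sup\|F_i\|_{2q}$. Summing over $i$ proves the bound on $Z_j$. For $H_j$ there is one more bounded factor. This argument uses only errors of size $O(R)$, hence only Lemma 1.

To bound $\mathbb EH_j(f)$, pass to normal coordinates centered at $x_f$, with the same unit $r$. Only a ball of radius $O(t_j)$ matters, and there
$$\|y-y'\|=|y-y'|\,(1+O(r^2t_j^2)).$$
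Define $H_j^\flat$ in the same way as $H_j$, with two changes. Use this Euclidean distance throughout, and freeze $A$ and $\lambda$ at the center in all formulas. We compare three situations.

*Removing the curvature.* The quantities $K_i,V_i,\chi_i,S$ are determined by three kinds of comparisons: between distances from a common point, between a distance and a threshold, and the ellipse conditions. A comparison changes only when a point lies in a spherical or ellipsoidal shell of volume $O(t_j^{O(1)}r^2)$. The vertices of $f$ enter none of these comparisons. Thus all of them agree except with probability $C(kt_j)^{O(1)}r^2$.

When they agree, each $P_i$ changes by at most $Crt_j\Gamma_i$, and $U$ changes by at most $Crt_jk^{-2}\sum|S|$. Replace one factor at a time in the chain bound above. Use Hölder's inequality on the exceptional event. This gives
$$\mathbb E|H_j-H_j^\flat|\le Crt_j\sigma(j+2)(CR)^j+(kt_j)^{O(1)}r^{3/2}(CR)^{j+1}.$$

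*Removing the density gradient.* Let $\mathbb E^\flat$ refer to the frozen intensity $\lambda^\flat$. On our ball, $\int(\sqrt\lambda-\sqrt{\lambda^\flat})^2\le Ckr^2t_j^{d+2}$. The moment bound holds for $H_j^\flat$ under both intensities. By (D2),
$$|\mathbb EH_j^\flat-\mathbb E^\flat H_j^\flat|\le C\sqrt k\,r\,t_j^{d/2+1}\sigma(CR)^{j+1}.$$

*Symmetry.* Reflect the homogeneous process through the centroid of $f$, keeping $f$ fixed. This preserves its law. It exchanges the two signs in $\pi_{j+1}(f,f')$, and leaves the corresponding values of $w$ and $Z_j^\flat$ unchanged. It sends $Q_{f'}$ to $-Q_{f'}$. Hence $\mathbb E^\flat H_j^\flat=0$.

Add these estimates. We have $\sqrt k\,\sigma=\log k$ and $k^{O(1)}\sqrt r\le1$, and $CR\Lambda^{O(1)}\le1/4$ for large $k$. ∎

**Lemma 6.** *We have $\mathbb EV_j(f)=Q_f^\top g+O(rR\log k+\sigma t_j^{-d/2})$.*

*Proof.* Fix a chain $f_j,\dots,f_i$. Expand the product of the kernels $K_l=\chi_lP_l+E_l$, and consider the term whose error factors have indices in a set $J$.

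The indicator $\chi_l(f_l)$ is independent of all other random factors unless $l\in J$ or $l+1\in J$. In the independent case we use (4). Otherwise we bound its normalized version by $2$. By the even–odd argument, the error factors contribute at most $\prod_{l\in J}C\delta_l\Gamma_l$.

Now integrate over $f_i,\dots,f_{j-1}$ against the intensity. Each $\pi_l$ has mass one, and each $\Gamma_l$ has bounded mass. Thus the expected kernel of $K_j\cdots K_{i+1}$ differs from
$$Q_{f_j}^\top Q_{f_i}\prod_{l=i+1}^j\pi_l(f_l,f_{l-1})$$
by a kernel of total absolute mass at most $\prod_l(1+C\delta_l)-1+Ce^{-k^c}\le CR$.

In (5), the variables $U$ and $H_i$ are independent of the factors preceding them, by separation. They can therefore be replaced by their means. Lemmas 4 and 5 finish the proof, since $(CR)^{j+1}\le Ct_j^{-d/2}$. ∎

### B.3 Fluctuations

**Lemma 7.** *For $q\ge2$, we have $\|V_j-\mathbb EV_j\|_q\le C(rR+\sigma t_j^{-d/2})$.*

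*Proof.* Put $e_j=r+\sigma t_j^{-d/2}$ and $W=\max_j\sup_f\|V_j(f)\|_q/e_j<\infty$. Write $V_j=\chi_j\bar V_j+\tilde V_j$, where
$$\bar V_j=P_jV_{j-1},\qquad\tilde V_j=E_jV_{j-1}+F_j,\qquad \bar V_0=U,\qquad\tilde V_0=F_0.$$
The variable $\bar V_j(f)$ is unaffected by adding the points of $f$, and is independent of $\chi_j(f)$.

Let $\Pi_j$ be the deterministic integral operator with kernel $\pi_j(f,f')Q_f^\top Q_{f'}$. Then $\bar V_j=\sum_{i\le j}\Pi_j\cdots\Pi_{i+1}\zeta_i$, where $\zeta_0=U$ and
$$\zeta_j=P_j\tilde V_{j-1}+(P_j-\Pi_j)\bar V_{j-1}.$$
We first show that
$$\|\tilde V_j\|_q+\|\zeta_j\|_q\le CW\delta_je_j+C\sigma t_j^{-d}.\tag{6}$$
For $j\le2$ this follows from Lemmas 3 and 4.

For $j\ge3$ and $l\in\{j-2,j-3\}$, let $\Xi_l$ be the sum of $(kt_l^d)^{-(d+1)}|V_l|$ over the $l$-frames centered within $t_l$ of $x_f$. By the count truncation, at most $C(kt_l^d)^{d+1}$ terms are nonzero. Jensen's inequality and (D1) give $\|\Xi_l\|_q\le CWe_j$. We bound three terms.

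- Substitute $V_{j-1}=K_{j-1}V_{j-2}+F_{j-1}$ in $\tilde V_j$. Apart from the remainders $F$, its size is at most $C\,\Xi_{j-2}\sum_{f'}|E_j|$. The two factors are independent, and the second has norm $O(\delta_j)$.
- Likewise, $P_j\tilde V_{j-1}$ is bounded by $C\,\Xi_{j-3}\sum_{f',f''}\Gamma_j|E_{j-1}|$ and remainders. These two factors are again independent.
- Condition on the hole of the annulus of $f$. This fixes the function $\bar V_{j-1}$ on all admissible tuples, where it is bounded by $C\Xi_{j-2}$.

For the last term, consider any function $|G|\le1$ supported in a ball of radius $t_j$. Then
$$\Big\|\sum_bw(b)G(b)-\int G\Big\|_q\le C\delta_jt_j^d.$$
The bias is controlled by (4). The relative fluctuation is $O(k^{-1/2})$, because $w$ differs from $1/\lambda$ only by an exponentially small amount in $L^q$. It is also $O((h/t_j)^{d/2})$, by (D4) and the finite range of $w$. Apply this bound successively to the $d+1$ vertices of $f'$, which range over independent regions for each sign. This bounds the last term by $CW\delta_je_j$. The remainders are covered by Lemma 3, so (6) follows.

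Next, consider the Markov chain of frames with transitions $\pi_l$. As $\varphi$ is radial, its centroids move by
$$x\mapsto x+\mu^{-1}\gamma t_{l-1}A_x^{-1}v_l,$$
where the $v_l$ are independent and bounded, with bounded density. After the first step from level $j$, the centroid has density at most $Ct_j^{-d}$. Each later map is injective, with Jacobian at least $1-Crt_l$. The density bound therefore persists at every lower level.

Split the centroid of a level-$i$ frame into cubes of side $t_i$. Each cube has probability at most $C(t_i/t_j)^d$. Since $\zeta_i(f')$ depends only on $B(x_{f'},Ct_i)$, the cubes form boundedly many independent families. By (D4) and (6),
$$\|\bar V_j-\mathbb E\bar V_j\|_q\le C\sum_{i\le j}(t_i/t_j)^{d/2}\sup\|\zeta_i\|_q\le CWRe_j+C\sigma t_j^{-d/2}.$$
Restoring $\chi_j$ and $\tilde V_j$ gives
$$\|V_j-\mathbb EV_j\|_q\le CWRe_j+C\sigma t_j^{-d/2}.$$
With Lemma 6, this yields $W\le C+CRW$. So $W\le C$, which proves the lemma. ∎

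### B.4 End of the proof

Since $t_m\asymp R/r$ and $d\ge2$, we have $\sigma t_m^{-d/2}\le C\sigma r/R\le CrR$. Lemmas 6 and 7 give
$$\|V_m(f)-Q_f^\top g\|_q\le CrR\log k.$$

The localized version of $\nu_1\cdots\nu_mN_m$ is $1+O(R)$ in $L^q$, by the same argument. Replace $U$, $g$, the matrices $Q$ and the numbers $e_j$ by $1$. The moment bound of Lemma 5 then suffices in place of its symmetry argument. In Lemma 7, $\zeta_0$ is deterministic and $\zeta_1,\zeta_2$ have norm $O(R)$.

By Lemma 1(i), the localized quantities equal the original ones except with probability $Ce^{-k^c}$, whatever the sample outside the chart. Also $Q_f^\top g=rQ^\top\nabla u(a_0)+O(rR)$. Apply Markov's inequality with a sufficiently high moment, and return to the original sample by (D3). ∎

## C Proofs of the main results

**Proof of Theorem 1.** With probability at least $1-CR$, the landmarks are $R^{1+1/(2d)}$-dense in $M$. There are $O(R^{-(d+1)^2})$ tuples of landmarks. A union bound therefore gives Proposition 1 for all pairs of landmarks, and Proposition 2 for all tuples satisfying its hypothesis, again with probability at least $1-CR$.

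On this event, the tuples required in Sec. 4.3 exist, and each selected tuple satisfies that hypothesis. For joined landmarks $a,b$, trilateration gives
$$\hat\xi_f(b)-\hat\xi_f(a)=r(a_0)^{-1}Q^\top\big(\exp_{a_0}^{-1}b-\exp_{a_0}^{-1}a\big)+O(Rt_m).$$
Consequently $\Delta(a,b)=u(b)-u(a)+O(R^{3/2})$.

Following geodesics shows that the landmark graph has diameter $O(1/R)$. Hence $\hat u=u+\mathrm{const}+O(\sqrt R)$ on the landmarks.

Since $1/r(a)$ is proportional to $e^{u(a)/d}$, every edge length is a common multiple of $d_M(a,b)(1+O(\sqrt R))$. The triangle inequality gives the lower bound on shortest paths. For the upper bound, follow a geodesic in steps of order $R$ through nearby landmarks. After rescaling, the error is $O(R^{1/(2d)})$.

Finally, a given vertex violates Proposition 1 with some landmark with probability at most $CR^{-d-1}e^{-k^c}$. By Markov's inequality, with the required probability at most $k^{-c}n$ vertices do so. Each remaining vertex is assigned to a landmark at distance $O(R)$. ∎

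**Proof of Theorem 2.** Choose two geodesic balls $B_1,B_2$ of radius $\delta$, at distance at least $10\delta$ from each other. With $\epsilon_n=n^{-1/d}$, each contains order $n$ disjoint balls of radius $6\epsilon_n$. Call one of these *isolating* if:

- it has exactly $k+1$ points within distance $\epsilon_n$ of its center;
- it has no other point within distance $5\epsilon_n$;
- it has at least $k+1$ points in each piece of a fixed partition of the remaining shell into boundedly many pieces of diameter at most $\epsilon_n$ and volume of order $1/n$.

With high probability all neighborhood radii are $o(1)$, so the relevant distances are nearly Euclidean. The central points of an isolating ball then form an isolated clique: any outside point is closer to a whole piece of the shell than to them.

For the Poisson process, these events are independent and have probability bounded below. So, for some $\alpha_0>0$, both $B_1$ and $B_2$ contain at least $\alpha_0n$ isolating balls, except with exponentially small probability. Conditioning on having $n$ points multiplies this probability by $O(\sqrt n)$.

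Exchange the positions of $\lfloor\alpha_0n/2\rfloor$ cliques in $B_1$ with those of as many cliques in $B_2$, by a rule depending only on the unordered sample. The new sample has the same law and the same labeled graph.

Suppose an estimate succeeds for both samples, with $\varepsilon<\min(\delta,\alpha_0/10)$. The intersection of the two sets $I$ then contains unmoved vertices $i\in B_1$ and $j\in B_2$, and a vertex $l$ moved from $B_1$ to $B_2$. The first sample requires $\hat d_{li}<\hat d_{lj}$, and the second requires the reverse. So the probability of success is at most $1/2+o(1)$. ∎

**Proof of Corollary 1.** By Theorem 1, the statistic $n^{-2}\sum_{i,j}\min(1,|\hat u_i-\hat u_j|)$ converges in probability to $\mathbb E\min(1,|u(X_1)-u(X_2)|)$. This limit is positive for the first model and zero for the second. ∎

## D Additional material

**(D1) Mecke formula [11].** For a Poisson process $\eta$ with intensity $\lambda$, and a sum over tuples of distinct points,
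$$\mathbb E\sum_{y_1,\dots,y_s}G(y,\eta)=\int\mathbb EG(y,\eta\cup y)\prod_i\lambda(y_i)\,dy.$$

**(D2) Change of intensity.** For Poisson processes with integrable intensities $\lambda,\lambda'$,
$$|\mathbb EG-\mathbb E'G|\le\|\sqrt\lambda-\sqrt{\lambda'}\|_{L^2}\big((\mathbb E|G|^2)^{1/2}+(\mathbb E'|G|^2)^{1/2}\big).$$
This follows from Cauchy–Schwarz, since the Hellinger affinity of the two laws is $\exp(-\frac12\|\sqrt\lambda-\sqrt{\lambda'}\|_{L^2}^2)$.

**(D3) Removing Poissonization.** Fix $s$, and restrict $n-s$ independent points to a set of probability $P\le1/2$. Their law has bounded density with respect to the Poisson process of intensity $np$ on that set. Indeed, at a configuration of $N$ points this density equals
$$\frac{\mathbb P(\mathrm{Poisson}(n(1-P))=n-s-N)}{\mathbb P(\mathrm{Poisson}(n)=n-s)}.$$

**(D4) Marcinkiewicz–Zygmund inequality.** For $q\ge2$, independent centered variables satisfy $\|\sum_iG_i\|_q\le C_q(\sum_i\|G_i\|_q^2)^{1/2}$.

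**(D5) Convex distance inequality [16].** Let $\mathcal A,\mathcal B$ be events in a product space. Suppose each element of $\mathcal A$ has a set of at most $N$ coordinates on which every element of $\mathcal B$ differs from it in at least $s$ places. Then $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-s^2/(4N)}$.

**(D6) Boundary connectivity [10, 18].** Take a finite set of lattice cubes in dimension $d\ge2$ that is connected by touching. Its exterior boundary consists of the cubes that touch it and are face-connected to infinity in its complement. This boundary is face-connected.
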